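# Exact Minimax Borrowing of Strength in Hierarchical Dirichlet Process DRO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bariletto, Nguyen and Ho proposed a distributionally robust optimization (DRO) criterion for grouped data, which averages a convex transform of the risk over a Hierarchical Dirichlet Process (HDP) posterior. Their excess risk bound is smallest when nothing is borrowed and ambiguity aversion is absent. We replace it with a sharp oracle inequality. Take $M$ actions with losses in $[0,K]$. Suppose that group $\ell$ has $N_\ell$ observations and loss distributions within scaled Hellinger distance $\rho_\ell$ of the target's, and let $\varepsilon$ solve $\sum_\ell N_\ell(\varepsilon-2\rho_\ell)_+^2=2\log M$. As $M\to\infty$, the tuned criterion (with group discounts if the auxiliary $\rho_\ell$ differ) has excess risk at most $(1+o(1))\sigma\varepsilon+O(K\varepsilon^2)$, where $\sigma$ is the standard deviation of the optimal loss. This order is minimax, and so is the leading constant when $K\varepsilon=o(\sigma)$. Weak ambiguity aversion can lose a square root in the rate, and there are problems in which both complete pooling and no pooling lose a constant factor. A hold-out version adapts to unknown $\sigma$ and $\rho_\ell$ with the same constant, under a condition that cannot be dropped.

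## 1 Introduction

Data-driven decisions often concern one population while most of the evidence comes from others. Suppose that we observe independent samples $\xi_{\ell1},\dots,\xi_{\ell N_\ell}\overset{\text{iid}}{\sim}p_\ell^\star$ from groups $\ell=1,\dots,S$. For a target group $s$, we wish to solve
$$\min_{\theta\in\Theta}\mathcal R(\theta),\qquad \mathcal R:=\mathcal R_{p_s^\star},\qquad \mathcal R_p(\theta):=\mathbb E_{\xi\sim p}[h(\theta,\xi)],$$
where $h:\Theta\times\Xi\to[0,K]$ is a loss. We write $n=N_s$ and $N=\sum_\ell N_\ell$, and denote the empirical distribution of the target sample by $p_n$.

Bariletto, Nguyen and Ho (2024), henceforth BNH, minimize $V(\theta)=\mathbb E_{p\sim Q}[\phi(\mathcal R_p(\theta))]$. Here $Q$ is the HDP posterior of the target law (Teh et al., 2006), and the increasing convex function $\phi$ expresses smooth ambiguity aversion (Klibanoff et al., 2005). Their finite-sample theorem (BNH, Section 6) is the probabilistic form of the inequality
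$$\phi(\mathcal R(\hat\theta))-\phi(\min\mathcal R)\le 2\sup\phi'\cdot\Big[\frac{n}{\alpha_s+n}\sup_\theta|\mathcal R_{p_n}(\theta)-\mathcal R(\theta)|+\frac{\alpha_sK}{\alpha_s+n}\Big]+K^2\sup\phi'',\tag{1}$$
in which the concentration parameter $\alpha_s$ controls borrowing.

The right side of (1) does not involve the other samples. It is nondecreasing in $\alpha_s$, and the curvature of $\phi$ enters only as a cost. The bound therefore cannot show any advantage over empirical risk minimization on the target sample, whose worst-case excess risk for $M$ actions has order $K\sqrt{\log M/n}$.

We determine what the criterion gains, and show that no method gains more. There are three contributions.

1. We prove an oracle inequality for all values of the concentration parameters (Theorem 2). An explicit tuning gives excess risk at most $\sigma\varepsilon+500K\varepsilon^2$, where the radius $\varepsilon$ combines the sizes and heterogeneity of all groups (Corollary 3).
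2. We prove a matching lower bound for all decision rules. It matches in order for all sample sizes, and in the leading constant for many actions (Theorem 5). The criterion needs both strong ambiguity aversion and partial pooling to attain it (Proposition 6).
3. We show that neither $\sigma$ nor the heterogeneity has to be known when $n\varepsilon^2\to\infty$, and that adaptation can fail otherwise (Theorem 7 and Proposition 8).

**Related Literature.** The single-source criterion is due to Bariletto and Ho (2024). For one source, bounds governed by the variance of the optimal loss are due to Maurer and Pontil (2009) and Duchi and Namkoong (2019). We use their principle of minimizing a variance-sensitive upper confidence bound.

Weighted risk minimization across sources was analyzed by Ben-David et al. (2010), and Gupta and Kallus (2022) study a pooling rule close to the ambiguity-neutral HDP criterion. Optimal transfer rates and adaptation are treated by Hanneke and Kpotufe (2024) for prediction and by Chakraborty and Maity (2026) for parameter estimation. Cheung and Lyu (2024) and Yang et al. (2025) treat bandits with biased auxiliary data. The closest work to our tuning rule is Meng and Li (2026), who obtain weights of the same positive-part form for order-optimal confidence intervals in a Gaussian location model. The underlying duality between bias–variance trade-offs and testing goes back to Donoho (1994). To our knowledge, these works give neither the variance-sensitive minimax excess risk under heterogeneity nor its exact constant.

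On the posterior side, Perrault et al. (2024) bound the cumulant generating function of a Dirichlet process (DP) from above. Denti and Pomatto (2026) identify a limit of the DP criterion with a Burg-entropy preference, and Feng (2022) proves large deviation principles for the HDP. We need a two-sided, nonasymptotic estimate for both levels of the hierarchy, which is Lemma 1.

Section 2 sets out the criterion and our assumption. Sections 3, 4 and 5 cover upper bounds, lower bounds and adaptation, and Section 6 concludes. Proofs are in Appendix A.

## 2 The HDP Criterion

We write $pf=\int f\,dp$ and $h_\theta=h(\theta,\cdot)$. The standard deviation of $h_\theta$ under $p_s^\star$ is $\sigma(\theta)$. As in BNH, minimizers are assumed to exist, and we take them to be measurable.

Fix a centering distribution $H$, parameters $\alpha_0\in[0,\infty)$ and $\alpha_s\in[0,\infty]$, and discounts $a_\ell\in[0,1]$ with $a_s=1$. Set
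$$A=\alpha_s+n,\qquad w=\frac{\alpha_s}{A},\qquad B=\alpha_0+\sum_\ell a_\ell N_\ell,\qquad \bar p=\frac1B\Big(\alpha_0H+\sum_{\ell,j}a_\ell\delta_{\xi_{\ell j}}\Big).$$
Let $Q$ be the law of $p$ in the scheme
$$p_0\sim\mathrm{DP}(B,\bar p),\qquad p\mid p_0\sim\mathrm{DP}\big(A,(1-w)p_n+wp_0\big).$$
The case $\alpha_s=\infty$ means $w=1$, $1/A=0$ and $p=p_0$.

The *undiscounted* case $a_\ell\equiv1$ is the posterior used by BNH, which they obtain from Camerlenghi et al. (2019) for diffuse data laws. We take the scheme as the definition for all data laws. The discounts are in the spirit of power priors (Ibrahim and Chen, 2000), and we need them only when the auxiliary groups have different heterogeneity bounds.

We use BNH's default transform $\phi(x)=\beta e^{x/\beta}-\beta$. Minimizing $V$ is then the same as minimizing $W_\beta(h_\theta)$, where
$$W_\beta(f)=\beta\log\mathbb E_{p\sim Q}\,e^{pf/\beta}.$$

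The posterior mean is $\hat p=(1-w)p_n+w\bar p$. It puts mass $\omega_0=w\alpha_0/B$ on $H$ and mass $u_\ell$ on each observation of group $\ell$, where $u_\ell=wa_\ell/B$ for $\ell\ne s$. Define
$$u:=u_s=\frac1A+\frac wB,\qquad v:=\frac1A+\frac{w^2}B.$$
Since $B\ge n$ and $1/A=(1-w)/n$, we have $u-v=w(1-w)/B\le1/A\le v$, and
$$1/B\le u\le1/n,\qquad v\le u\le2v,\qquad u_\ell\le u.\tag{2}$$

We measure heterogeneity one loss at a time. If $P$ and $P'$ are the laws of $f(\xi)$ under $p$ and $p'$, let
$$d_f(p,p')=2\Big(\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\Big)^{1/2}.$$
With this scaling, a small Gaussian shift of $x$ standard deviations has distance approximately $|x|$. By data processing, $d_f$ is at most the same distance between the full data laws.

**Assumption A.** There are $\gamma\ge0$, a profile $\rho=(\rho_\ell)$ with $\rho_s=0$, and a family $\mathcal F$ of at most $M$ measurable functions $\Xi\to[0,K]$, such that:

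- (i) for each $\theta$, some $f\in\mathcal F$ satisfies $f\le h_\theta$ and $p_s^\star(h_\theta-f)\le\gamma$;
- (ii) $d_f(p_\ell^\star,p_s^\star)\le\rho_\ell$ for all $\ell$ and all $f\in\mathcal F\cup\{h_\theta:\theta\in\Theta\}$.

For finite $\Theta$, take $M=|\Theta|$ and $\gamma=0$. If $h_{\theta_1},\dots,h_{\theta_M}$ form a $\gamma/2$-net of the losses in the supremum norm, take the functions $(h_{\theta_j}-\gamma/2)_+$. This covers Lipschitz losses on bounded subsets of $\mathbb R^d$.

For a confidence level $\delta\in(0,1)$, we write throughout
$$L=\log M,\qquad t=\log(16/\delta),\qquad \Lambda=\big(\sqrt{L+t}+\sqrt t\big)^2.$$
Thus $\Lambda/L\to1$ when $M\to\infty$ and $\log(1/\delta)=o(L)$.

## 3 Performance Guarantees

Our first result shows that ambiguity aversion acts as a variance penalty, even when $\beta$ is as small as a multiple of $K/n$.

**Lemma 1.** *Let $f:\Xi\to[0,K]$ and $D_f^2=\mathrm{Var}_{\hat p}(f)/A+w^2\mathrm{Var}_{\bar p}(f)/B$. If $\eta:=Ku/\beta\le1/8$, then*
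$$(1-5\eta-3u)\frac{D_f^2}{2\beta}\le W_\beta(f)-\hat pf\le(1+8\eta)\frac{D_f^2}{2\beta}.$$

The lower inequality lets the penalty offset both the sampling error and the bias from borrowing, since each is proportional to a standard deviation to first order. Their coefficients are, respectively,
$$r=\Big(\sum_\ell N_\ell u_\ell^2\Big)^{1/2},\qquad b=\sum_\ell N_\ell u_\ell\rho_\ell.$$
We also allow a slack $\zeta\ge0$, which is needed only in Section 5 and is zero elsewhere. Put
$$z=b+r\sqrt{2(L+t)}+\zeta,\qquad\kappa=\frac{z^2}{2v},\qquad\Gamma=u(L+t)+\sum_\ell N_\ell u_\ell\rho_\ell^2+\omega_0+\zeta^2.$$

**Theorem 2.** *Under Assumption A, fix $\theta\in\Theta$ and $\sigma\ge\sigma(\theta)$. Let $\hat\theta$ be given by either of the following rules:*

- *(a) $\hat\theta$ minimizes $V$ with $\beta=\beta_\sigma:=v(\sigma+10K\sqrt\Gamma)/z+8Ku$;*
- *(b) $(\hat\theta,\hat\beta)$ minimizes $W_\beta(h_{\theta'})+\kappa\beta$ over $\theta'\in\Theta$ and $\beta\ge8Ku$.*

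*Then, with probability at least $1-\delta$,*
$$\mathcal R(\hat\theta)+\zeta\sigma(\hat\theta)\le\mathcal R(\theta)+\sigma\big(2b+r\sqrt{2\Lambda}+\zeta\big)+400K\Gamma+2\gamma.$$

In the undiscounted case, rule (a) is the estimator of BNH with deterministic hyperparameters. Rule (b) minimizes the same criterion at a data-driven $\beta$ and does not use $\sigma$, so its bound holds with $\sigma=\sigma(\theta)$. Apart from the lower limit on $\beta$, its objective is the entropic value-at-risk (Ahmadi-Javid, 2012) of the posterior risk.

We next optimize the leading term. For $x>0$, let $\varepsilon(x)$ be the unique positive solution of
$$\sum_{\ell=1}^SN_\ell\,(\varepsilon-2\rho_\ell)_+^2=2x.\tag{3}$$
Directly from (3), for $c\ge1$,
$$\sqrt{2x/N}\le\varepsilon(x)\le\sqrt{2x/n},\qquad\varepsilon(x)\le\varepsilon(cx)\le\sqrt c\,\varepsilon(x).\tag{4}$$

**Corollary 3.** *Let $\varepsilon=\varepsilon(\Lambda)$, $\Delta_\ell=(\varepsilon-2\rho_\ell)_+$ and $\bar\Delta=\max_{\ell\ne s}\Delta_\ell$, with $\bar\Delta=0$ if $S=1$. Choose*
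$$\alpha_0\le\Lambda,\qquad a_\ell=\Delta_\ell/\bar\Delta\quad(\ell\ne s),\qquad\alpha_s=B\,\bar\Delta/(\varepsilon-\bar\Delta),$$
*with $a_\ell=1$ if $\bar\Delta=0$. In the setting of Theorem 2, with probability at least $1-\delta$,*
$$\mathcal R(\hat\theta)+\zeta\sigma(\hat\theta)\le\mathcal R(\theta)+\sigma(\varepsilon+\zeta)+500K(\varepsilon+\zeta)^2+2\gamma.$$

If all auxiliary groups share one bound $\rho_\circ$, the tuning is undiscounted and reads
$$\alpha_s=(\alpha_0+N)\Big(\frac{\varepsilon}{2\rho_\circ}-1\Big)_+.$$
When $\rho_\circ=O(\sqrt{\Lambda/N})$ and $\gamma=0$, the excess risk is $O(\sigma\sqrt{\Lambda/N}+K\Lambda/N)$, as if all $N$ observations came from the target. By (4), the guarantee is never worse than the one for the target sample alone.

**Remark 4.** For general $\phi$, and without Assumption A, the last term of (1) can be divided by $8n$. Indeed, the DP variance formula at both levels gives $\mathrm{Var}_{p\sim Q}(pf)\le D_f^2\le K^2/(4n)$. Jensen's inequality and Taylor's theorem then give $0\le V(\theta)-\phi(\hat ph_\theta)\le K^2\sup\phi''/(8n)$. The claim follows from $V(\hat\theta)\le V(\theta)$, because the bracket in (1) bounds $\sup_\theta|\hat ph_\theta-\mathcal R(\theta)|$.

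## 4 Minimax Optimality

Consider the general problem with $M\ge2$ actions: $\Theta=\{1,\dots,M\}$, $\Xi=[0,K]^M$, and $h(j,\xi)$ is the $j$th coordinate of $\xi$. Every problem with $M$ actions maps to this one by recording the vector of losses.

For $\sigma\in[0,K/2]$, let $\mathcal P(\sigma,\rho)$ contain all $(p_1^\star,\dots,p_S^\star)$ such that $d_{h_j}(p_\ell^\star,p_s^\star)\le\rho_\ell$ for all $j,\ell$, and some minimizer $\theta_\star$ of $\mathcal R$ has $\sigma(\theta_\star)\le\sigma$. The minimax excess risk at level $\delta$ is
$$\mathfrak M_\delta(\sigma,\rho)=\inf\Big\{y\ge0:\ \sup_{\mathcal P(\sigma,\rho)}\mathbb P\big[\mathcal R(\hat\theta)-\min\mathcal R>y\big]\le\delta\ \text{ for some rule }\hat\theta\Big\}.$$
Rules may be randomized and may depend on $\sigma$ and $\rho$.

**Theorem 5.**

*(i) There is a universal $c>0$ such that, for all $M\ge2$, $\delta\le1/16$, sample sizes, $\sigma$ and $\rho$, with $\varepsilon=\varepsilon(\Lambda)$,*
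$$c\min\{K,\sigma\varepsilon+K\varepsilon^2\}\le\mathfrak M_\delta(\sigma,\rho)\le\min\{K,\sigma\varepsilon+500K\varepsilon^2\}.$$

*(ii) Along any sequence of problems with $M\to\infty$, $\delta\le1/2$, $\log(1/\delta)=o(L)$ and $K\varepsilon(L)/\sigma\to0$,*
$$\mathfrak M_\delta(\sigma,\rho)=(1+o(1))\,\sigma\,\varepsilon(\log M).$$
*Both rules of Theorem 2, tuned as in Corollary 3 with $\zeta=0$, attain this value.*

The number of groups, their sizes and the profile may vary freely in (ii). The next result shows that both ingredients of the criterion are needed.

**Proposition 6.** *Consider the undiscounted criterion, let $H$ have identical coordinate marginals, and let $M\to\infty$.*

*(a) Suppose $\varepsilon=\varepsilon(L)\le1$. Under some element of $\mathcal P(0,\rho)$, with probability tending to one, every minimizer of $V$ has excess risk at least $K\varepsilon/17$. This holds simultaneously for all $\alpha_0\le N$, $\alpha_s\in[0,\infty]$ and $\beta\ge9K/(n\varepsilon)$.*

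*(b) Take four groups of size $n$, with $\varepsilon_0:=\sqrt{2L/n}\to0$, $\sigma=K/2$ and $\rho_\ell=\varepsilon_0/3$ for $\ell\ne s$. Then*
$$\varepsilon(L)=\big(\tfrac12+\tfrac1{\sqrt6}\big)\varepsilon_0<0.91\,\varepsilon_0.$$
*Fix $y\in(1/2,1)$, and choose any deterministic $\alpha_0,\beta$ and $\alpha_s\in\{0,\infty\}$. Under some element of $\mathcal P(\sigma,\rho)$, minimizing $V$ gives excess risk at least $\sigma\sin(y\varepsilon_0)$ with probability tending to one.*

In (a), the minimax value at a fixed level has order $K\varepsilon^2$, so weak aversion loses a square root however the concentration parameters are selected in the stated range. If $N\le n^2$, the threshold $9K/(n\varepsilon)$ tends to zero. The failure then covers every fixed $\beta$, as well as the regime $\beta\to\infty$ of BNH's consistency theorem.

Part (b) gives a problem in which the tuned HDP criterion strictly beats both the pooled and the separate DP criteria. BNH observed this ordering in simulations.

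## 5 Adapting to Unknown Heterogeneity

Rule (b) adapts to $\sigma$ but uses $\rho$. Suppose now that the auxiliary groups are divided into $J$ known blocks, with one unknown value of $\rho_\ell$ per block. The case $J=1$ involves only undiscounted criteria, and $J=S-1$ leaves the profile unrestricted.

Hold out $\tau n$ target observations, where $\tau\in(0,1/2]$ and $\tau n$ is an integer. For each $k\in\{0,\dots,\lceil\sqrt\Lambda\rceil\}^J$, set
$$x_k=t+2\sum_{i=1}^J\log(k_i+2),\qquad\zeta_k=\sqrt{8x_k/(\tau n)}.$$
Compute $\hat\theta_k$ from the remaining data by rule (b), with slack $\zeta_k$ and a common $\alpha_0\le\Lambda$. Use the tuning of Corollary 3 for the profile equal to $k_i/\sqrt n$ on block $i$. Let $\hat R_k$ and $\hat\sigma_k$ be the mean and standard deviation of its loss under the hold-out empirical distribution. Finally, let $\tilde\theta$ be the candidate minimizing
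$$I_k=\hat R_k+\tfrac12\zeta_k\hat\sigma_k+\tfrac32K\zeta_k^2.$$

**Theorem 7.** *Let Assumption A hold with a profile that is constant on blocks. Put $\varepsilon=\varepsilon(\Lambda)$ and*
$$\tilde\varepsilon=\frac{\varepsilon}{\sqrt{1-\tau}}+4\sqrt{\frac{t+2J\log(4+\sqrt n\,\varepsilon)}{\tau n}}.$$
*For each $\theta\in\Theta$, with probability at least $1-2\delta$,*
$$\mathcal R(\tilde\theta)\le\mathcal R(\theta)+\sigma(\theta)\tilde\varepsilon+503K\tilde\varepsilon^2+2\gamma.$$

Fix $J$ and $\delta$, take any $\varepsilon_{\min}\le1$ with $n\varepsilon_{\min}^2\to\infty$, and hold out $\lceil\sqrt n/\varepsilon_{\min}\rceil$ points. Then $\tilde\varepsilon/\varepsilon\to1$ uniformly over profiles with $\varepsilon\ge\varepsilon_{\min}$, so one rule attains the constant of Theorem 5(ii) for all of them. By (4), this covers every profile in that theorem's regime when $nL/N\to\infty$, for instance with a fixed number of comparably sized groups.

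The condition $n\varepsilon^2\to\infty$ cannot be removed.

**Proposition 8.** *Let $S\ge2$, $y\in(0,1]$ and $\rho_\ell=2y$ for $\ell\ne s$. For every rule, there is an element of $\mathcal P(K/2,0)\cup\mathcal P(0,\rho)$ under which its excess risk is at least $\frac K2\sin y$ with probability at least $\frac14e^{-2ny^2}$.*

Suppose $ny^2\le C$, $\delta<e^{-2C}/4$, $y\to0$ and $\sqrt{\Lambda/N}=o(y)$. Both classes have $\varepsilon\le4y+\sqrt{2\Lambda/N}$, so $n\varepsilon^2$ stays bounded. By Corollary 3, their minimax values are $O(K\sqrt{\Lambda/N})$ and $O(Ky^2)$. Both are $o(Ky)$, so no rule is within a constant factor of the two at once.

## 6 Conclusion

Equation (3) measures how much heterogeneous samples contribute to a decision, and the HDP criterion attains this limit when its concentration and ambiguity aversion are tuned together. The leading constant is identified for many actions and $K\varepsilon=o(\sigma)$. Elsewhere our bounds match up to universal factors.

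The lower bounds concern the worst problem with $M$ actions, so structured loss classes may admit faster rates. Like (1), our results concern bounded losses and the exact criterion rather than its Monte Carlo approximation.

## Appendix A. Technical Proofs and Auxiliary Results

### A.1 Proofs of the Main Results

The proofs use Lemmas 9–11, which are established independently in A.2.

**Proof of Lemma 1.** Put $\lambda=1/\beta$, $g=f-\hat pf$ and $\mu=(1-w)p_n+wp_0$. Conditionally on $p_0$, apply Lemma 9 to $\lambda(g-\mu g)/A$, which is bounded by $\eta$ in absolute value. This gives
$$\lambda\mu g+c_-\mathrm{Var}_\mu(g)\le\log\mathbb E[e^{\lambda pg}\mid p_0]\le\lambda\mu g+c_+\mu(g^2),\tag{5}$$
where
$$c_+=\frac{(1+\eta)\lambda^2}{2A},\qquad c_-=\frac{(1-3\eta-2u)_+\lambda^2}{2A}.$$
Jensen's inequality justifies the positive part. If $A=\infty$, then (5) holds with equality.

*Upper bound.* Let $F=\lambda g+c_+g^2$. As a function of $g\in[-K,K]$, it has Lipschitz constant at most $\lambda(1+2\eta)$. The right side of (5) equals
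$$\mu F=c_+\mathrm{Var}_{\hat p}(f)+w(p_0-\bar p)F.$$
Apply Lemma 9(a) to $p_0$ and $w(F-\bar pF)/B$, which is bounded by $2\eta$. We obtain
$$\log\mathbb Ee^{\lambda pg}\le c_+\mathrm{Var}_{\hat p}(f)+(1+2\eta)^3\frac{\lambda^2w^2\mathrm{Var}_{\bar p}(f)}{2B}\le(1+8\eta)\frac{\lambda^2D_f^2}2.$$

*Lower bound.* Let $f_0=w\lambda(g-\bar pg)/B$, so that $|f_0|\le\eta$. Define $p_0'=(1+f_0)p_0/(1+p_0f_0)$ and $\mu'=(1-w)p_n+wp_0'$. Then $\lambda\mu'g=Bp_0'f_0$. Apply Lemma 9(b) with $\Psi(p_0)$ equal to the left side of (5). Since $1/B\le u$,
$$\log\mathbb Ee^{\lambda pg}\ge(1-3\eta-2u)\frac{\lambda^2w^2\mathrm{Var}_{\bar p}(f)}{2B}+c_-\mathbb E\,\mathrm{Var}_{\mu'}(g).$$

Because $\mathrm{Var}_\nu(g)=\min_x\nu[(g-x)^2]$, an inequality $\nu\ge c\nu'$ between probability measures implies $\mathrm{Var}_\nu(g)\ge c\,\mathrm{Var}_{\nu'}(g)$. We have $\mu'\ge(1-2\eta)\mu$ and $\hat p\ge w\bar p$. Hence
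$$\mathbb E\,\mathrm{Var}_{\mu'}(g)\ge(1-2\eta)\Big[\mathrm{Var}_{\hat p}(f)-\frac{w^2\mathrm{Var}_{\bar p}(f)}{B+1}\Big]\ge(1-2\eta)(1-u)\mathrm{Var}_{\hat p}(f).$$
Finally, $(1-3\eta-2u)_+(1-2\eta)(1-u)\ge1-5\eta-3u$. Dividing both bounds by $\lambda$ completes the proof. ∎

**Proof of Theorem 2.** If $\Gamma>1/24$, the left side is at most $K+K\sqrt\Gamma/2\le27K\Gamma$, and the claim holds. Assume therefore that $\Gamma\le1/24$. Since $r^2\le u$, the Cauchy–Schwarz inequality and (2) give
$$u\le\Gamma,\qquad z\le2\sqrt\Gamma,\qquad u\kappa\le z^2\le4\Gamma.\tag{6}$$

*Step 1: the sampling event.* Write $m_f$ and $\sigma_f$ for the mean and standard deviation of $f$ under $p_s^\star$. Apply Lemma 10 to $\nu=\hat p$ and, if $w>0$, to $\nu=\bar p$. Use $x=L+t$ for each $f\in\mathcal F$ and $x=t$ for $f=h_\theta$. The total failure probability is at most $8Me^{-L-t}+8e^{-t}=\delta$.

In the notation of that lemma, $\Gamma_{\hat p}\le\Gamma$. Also $\Gamma_{\bar p}\le\Gamma/w$, since each weight of $w\bar p$ is at most the corresponding weight of $\hat p$. Outside the failure event,
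$$\hat pf\ge m_f-(z-\zeta)\sigma_f-3K\Gamma\quad(f\in\mathcal F),\qquad\hat ph_\theta\le\mathcal R(\theta)+\sigma(b+r\sqrt{2t})+3K\Gamma.\tag{7}$$
For all these functions, the triangle inequality in $\mathbb R^2$ also gives
$$|D_f-\sqrt v\,\sigma_f|\le6K\sqrt{\Gamma/A+w\Gamma/B}=6K\sqrt{u\Gamma}\le10K\sqrt{v\Gamma}.\tag{8}$$

*Step 2: the criterion bounds the risk.* We claim that, for all $\beta\ge8Ku$,
$$W_\beta(f)+\kappa\beta\ge\hat pf+(1-3u)\sqrt{2\kappa}\,D_f-80Ku\kappa.\tag{9}$$
Put $y=1-5Ku/\beta-3u\in[1/4,1]$. By Lemma 1,
$$W_\beta(f)+\kappa\beta-\hat pf\ge\frac{yD_f^2}{2\beta}+\kappa\beta.$$
If $\beta\le D_f/(8\sqrt{2\kappa})$, the first term on the right is at least $\sqrt{2\kappa}D_f$. Otherwise, the sum is at least $\sqrt{2\kappa y}\,D_f\ge y\sqrt{2\kappa}\,D_f$, and $5Ku\sqrt{2\kappa}D_f/\beta\le80Ku\kappa$. This proves (9).

Since $D_f\le K\sqrt v/2$, we have $3u\sqrt{2\kappa}D_f\le\frac32Kuz\le K\Gamma$. Combining (6)–(9) gives, for $f\in\mathcal F$,
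$$W_\beta(f)+\kappa\beta\ge m_f+\zeta\sigma_f-(3+20+1+320)K\Gamma.$$

Given $\theta'\in\Theta$, choose $f\le h_{\theta'}$ from Assumption A. Then $W_\beta(f)\le W_\beta(h_{\theta'})$, $\mathcal R(\theta')\le m_f+\gamma$ and $\sigma(\theta')\le\sigma_f+\sqrt{K\gamma}$. As $\zeta\sqrt{K\gamma}\le K\Gamma+\gamma$, we obtain
$$\mathcal R(\theta')+\zeta\sigma(\theta')\le W_\beta(h_{\theta'})+\kappa\beta+345K\Gamma+2\gamma\tag{10}$$
for all $\theta'\in\Theta$ and $\beta\ge8Ku$.

*Step 3: the criterion at $\theta$.* Put $\bar\sigma=\sigma+10K\sqrt\Gamma$. Then $D_{h_\theta}^2\le v\bar\sigma^2$ by (8), and $\beta_\sigma-8Ku=v\bar\sigma/z$. Lemma 1 and the inequality $(1+8Ku/\beta)/\beta\le1/(\beta-8Ku)$ give
$$W_{\beta_\sigma}(h_\theta)+\kappa\beta_\sigma\le\hat ph_\theta+z\bar\sigma+8Ku\kappa\le\mathcal R(\theta)+\sigma(z+b+r\sqrt{2t})+55K\Gamma.\tag{11}$$

Set $\hat\beta=\beta_\sigma$ for rule (a). Under either rule, $W_{\hat\beta}(h_{\hat\theta})+\kappa\hat\beta$ is at most the left side of (11). Apply (10) at $(\hat\theta,\hat\beta)$ and use $z+b+r\sqrt{2t}=2b+r\sqrt{2\Lambda}+\zeta$. ∎

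**Proof of Corollary 3.** For $\ell\ne s$,
$$\frac{u_\ell}u=\frac{a_\ell\alpha_s}{B+\alpha_s}=\frac{\Delta_\ell}\varepsilon,$$
including the limiting cases $\alpha_s\in\{0,\infty\}$. Since $\Delta_s=\varepsilon$, it follows that $u_\ell=(1-\omega_0)\Delta_\ell/Z$ for every $\ell$, where $Z=\sum_\ell N_\ell\Delta_\ell$. By (3),
$$2b+r\sqrt{2\Lambda}=\frac{1-\omega_0}Z\sum_\ell N_\ell\Delta_\ell(2\rho_\ell+\Delta_\ell)=(1-\omega_0)\varepsilon.$$

Next, $Z\ge2\Lambda/\varepsilon$, so $u\le\varepsilon^2/(2\Lambda)$. Thus $u(L+t)\le\varepsilon^2/2$ and $\omega_0\le\alpha_0u\le\varepsilon^2/2$. Groups with $u_\ell>0$ have $\rho_\ell<\varepsilon/2$. Therefore $\Gamma\le\frac54\varepsilon^2+\zeta^2$, and Theorem 2 gives the claim. ∎

**Proof of Theorem 5.** The upper bounds follow from Corollary 3 and (4).

For the lower bounds, let $\mathsf B_\chi$ denote the Bernoulli law with mean $(1-\cos\chi)/2$, and call $\chi\in[0,\pi]$ its angle. The constructions here and below are discrete. Appending an independent uniform coordinate makes them diffuse without changing any argument.

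Fix $x>0$, and put $\varepsilon'=\min\{\varepsilon(x),1\}$ and $\rho'_\ell=\min\{\rho_\ell,\varepsilon'/2\}$. Choose $K'\in(0,K]$ and $\chi\in[0,\pi/2-\varepsilon']$. Under $P_j$, all coordinates are independent. In group $\ell$:

- coordinate $j$ is $K'$ times a $\mathsf B_{\chi+\rho'_\ell}$ variable;
- every other coordinate is $K'$ times a $\mathsf B_{\chi+\varepsilon'-\rho'_\ell}$ variable.

Let $P_0$ give every coordinate the second law. We use the same symbols for the laws of the whole data set.

By Lemma 11, the heterogeneity constraints hold. The two angles in group $\ell$ differ by $\Delta'_\ell=(\varepsilon'-2\rho_\ell)_+$, and $\sum_\ell N_\ell\Delta_\ell'^2\le2x$. By the same lemma, $\log(dP_j/dP_0)$ has mean at most $x$ and variance at most $2x$ under $P_j$.

Action $j$ is optimal under $P_j$. We use two choices of parameters.

- With $(K',\chi)=(2\sigma,\pi/2-\varepsilon')$, available when $\sigma>0$, action $j$ has standard deviation at most $\sigma$. Every other action has excess risk $\sigma\sin\varepsilon'$.
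- With $(K',\chi)=(K,0)$, action $j$ has standard deviation zero. Every other action has excess risk $K(1-\cos\varepsilon')/2$.

Consequently, if every rule has $\max_jP_j(\hat\theta\ne j)>\delta$ in these models, then
$$\mathfrak M_\delta\ge\max\Big\{\sigma\sin\varepsilon',\frac K2(1-\cos\varepsilon')\Big\}\ge\frac{\sigma\varepsilon'+K\varepsilon'^2}7.\tag{12}$$
Write $\bar\pi=M^{-1}\sum_jP_j(\hat\theta=j)$.

*Part (ii).* Take $x=L-2L^{2/3}$. Split according to whether the log likelihood ratio exceeds $L-L^{2/3}$. Chebyshev's inequality gives
$$\bar\pi\le\frac{2x}{L^{4/3}}+\frac{e^{L-L^{2/3}}}M\sum_jP_0(\hat\theta=j)\le2L^{-1/3}+e^{-L^{2/3}}\longrightarrow0.$$
So (12) applies eventually. By (4), $\varepsilon(x)/\varepsilon(L)\to1$. Also $\varepsilon(L)\to0$, because $\sigma\le K/2$. Hence $\sigma\sin\varepsilon'=(1-o(1))\sigma\varepsilon(L)$.

*Part (i).* First take $x=L/8$. Data processing gives $\mathrm{kl}(\bar\pi,1/M)\le L/8$, where $\mathrm{kl}$ is the binary relative entropy. On the other hand, $\mathrm{kl}(3/4,1/M)>L/8$: it exceeds $0.13$ for $M=2$, and it exceeds $3L/4-0.57$ for $M\ge3$. Thus $\bar\pi<3/4$, and (12) applies.

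Next take $x=\frac18\log(1/\delta)$. By Lemma 11, the squared Hellinger affinity of $P_1$ and $P_2$ is
$$\prod_\ell\cos(\Delta'_\ell/2)^{4N_\ell}\ge e^{-2x}=\delta^{1/4}.$$
The two error probabilities of any test sum to at least half the squared affinity (Le Cam's inequality; Tsybakov, 2009, Lemma 2.3). One of them is therefore at least $\delta^{1/4}/4>\delta$, so (12) applies again.

Finally, $\Lambda\le2L+8\log(1/\delta)$, which is at most $80$ times the larger of these two values of $x$. Now (4) and (12) prove (i). ∎

**Proof of Proposition 6.** Call the $N$ observed values of one coordinate a column. In both constructions the columns are independent.

*(a)* Let $\Delta_\ell=(\varepsilon-2\rho_\ell)_+$ and $g=\frac K4\sin(\varepsilon/4)\ge K\varepsilon/17$. Coordinate 1 equals $K/2+g$ in all groups. In group $\ell$, every other coordinate is $K$ times a $\mathsf B_{\pi/2+\Delta_\ell/4}$ variable. This model belongs to $\mathcal P(0,\rho)$, and each action $j\ne1$ has excess risk $g$.

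Let $P$ be the law of a column $j\ne1$, and let $P'$ be the law of a column of fair $\{0,K\}$ variables. Since $\mathrm{KL}(\mathsf B_{\pi/2}\|\mathsf B_{\pi/2+x})=-\log\cos x\le x^2$ for $x\in[0,1]$, we have $\mathrm{KL}(P'\|P)\le L/8$.

Let $E$ be the event that the column's target average and its average over the remaining observations, if any, are both at most $K/2$. By symmetry, $P'(E)\ge1/4$. Data processing gives
$$\mathrm{KL}(P'\|P)\ge P'(E)\log\frac1{P(E)}-\log2,$$
so $P(E)\ge M^{-1/2}/16$. With probability tending to one, some column $j\ne1$ therefore lies in $E$.

For this $j$ and all permitted hyperparameters, $\omega_0\le1/2$ gives $\hat ph_j\le\hat ph_1-g/2$. Also $\beta\ge8Ku$. Lemma 1 and Jensen's inequality yield
$$W_\beta(h_j)\le\hat ph_j+\frac{K^2}{4n\beta}\le\hat ph_1-\frac g2+\frac{K\varepsilon}{36}<W_\beta(h_1).$$
Thus action 1 is not a minimizer.

*(b)* The ratio $x=\varepsilon(L)/\varepsilon_0$ solves $x^2+3(x-2/3)_+^2=1$, which gives the stated value. If $\alpha_s=0$, the rule uses only the target sample. The claim then follows from the proof of Theorem 5(ii) with $S=1$, on giving all groups the target law.

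Let $\alpha_s=\infty$, and use $\{0,K\}$-valued coordinates. If column $j$ contains $k$ entries equal to $K$, then $ph_j$ is the mean of a DP with shape measure $\alpha_0H_1+k\delta_K+(N-k)\delta_0$, where $H_1$ is the common marginal of $H$. Moving one gamma weight from $0$ to $K$ shows that $V(j)$ is strictly increasing in $k$.

Say that a coordinate has offset $o$ if its angle is $\pi/2-o\varepsilon_0$. Give coordinate 1 offset $y$ in the target group and $y-1/3$ elsewhere. Give all other coordinates offset $0$ in the target group and $1/3$ elsewhere. The model belongs to $\mathcal P(\sigma,\rho)$, and each $j\ne1$ has excess risk $\sigma\sin(y\varepsilon_0)$.

Let $P$ be the law of a column $j\ne1$, and obtain $P'$ by adding $y/2$ to all its offsets. Let $E$ be the event that the frequency of $K$ in the column is at most $1/2-3y\varepsilon_0/8$. Since $n^{-1/2}=o(\varepsilon_0)$, a column with average offset $\bar o$ has frequency $1/2-(\bar o+o_{\mathbb P}(1))\varepsilon_0/2$. The average offset is $y-1/4<3y/4$ for column 1, and it is $1/4+y/2>3y/4$ under $P'$. Thus column 1 avoids $E$ with probability tending to one, while $P'(E)\to1$.

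By Lemma 11, $\log(dP'/dP)$ has mean at most $y^2L$ and variance at most $2y^2L$ under $P'$. It is therefore at most $yL$ with $P'$-probability tending to one, and so $P(E)\ge(1-o(1))M^{-y}$. With probability tending to one, some column $j\ne1$ lies in $E$, and action 1 is not selected. ∎

**Proof of Theorem 7.** Condition on the training data. Apply Lemma 10 to each candidate and the hold-out empirical distribution, with $x=x_k$. Since $\sum_ke^{-x_k}\le e^{-t}$ and $3+6\sqrt2<12$, with probability at least $1-\delta/4$,
$$\mathcal R(\hat\theta_k)\le I_k\le\mathcal R(\hat\theta_k)+\zeta_k\sigma(\hat\theta_k)+3K\zeta_k^2\qquad\text{for all }k.\tag{13}$$

Round the true profile up to multiples of $1/\sqrt n$. Let $\varepsilon'$ solve (3) with $x=\Lambda$, the rounded profile and the training sample sizes. Substitution in (3) shows that
$$\varepsilon'\le\frac\varepsilon{\sqrt{1-\tau}}+\frac2{\sqrt n},\qquad\varepsilon'\le2\sqrt{\Lambda/n}.$$

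Let $k_i$ be the smaller of $\lceil\sqrt n\,\varepsilon'/2\rceil$ and the integer representing the rounded value on block $i$. This $k$ belongs to the grid. A truncated block has $2\rho_\ell\ge\varepsilon'$ both before and after truncation. Truncation therefore changes neither $\varepsilon'$, the hyperparameters, nor $b$.

Hence $\hat\theta_k$ is the tuned rule for the rounded profile, which satisfies Assumption A. By Corollary 3 and (13), with probability at least $1-2\delta$,
$$\mathcal R(\tilde\theta)\le I_k\le\mathcal R(\theta)+\sigma(\theta)(\varepsilon'+\zeta_k)+503K(\varepsilon'+\zeta_k)^2+2\gamma.$$
Finally, $k_i+2\le4+\sqrt n\,\varepsilon$. Also $2/\sqrt n\le\sqrt{x_k/(\tau n)}$, since $x_k\ge2$ and $\tau\le1/2$. Thus $\varepsilon'+\zeta_k\le\tilde\varepsilon$. ∎

**Proof of Proposition 8.** Let coordinate 1 equal $K/2$, and let coordinates $3,\dots,M$ equal $K$. Under $P$, coordinate 2 is $K$ times a $\mathsf B_{\pi/2-y}$ variable in every group. Obtain $P'$ by changing its angle to $\pi/2+y$ in the target group only.

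Then $P\in\mathcal P(K/2,0)$, with optimal action 2, and $P'\in\mathcal P(0,\rho)$, with optimal action 1. Every wrong choice costs at least $\frac K2\sin y$. By Le Cam's inequality and Lemma 11,
$$P(\hat\theta\ne2)+P'(\hat\theta=2)\ge\tfrac12(\cos y)^{2n}\ge\tfrac12e^{-2ny^2}.\qquad∎$$

### A.2 Auxiliary Results and Proofs

Part (a) of the next lemma is a second-order form of the bound of Perrault et al. (2024). We include a direct proof.

**Lemma 9.** *Let $q\sim\mathrm{DP}(A,P)$, $Pf=0$, $|f|\le\eta\le1/3$ and $y=P(f^2)$. Put $q'=(1+f)q/(1+qf)$.*

*(a) $\log\mathbb Ee^{Aqf}\le(1+\eta)Ay/2$.*

*(b) For every bounded measurable $\Psi$,*
$$\log\mathbb Ee^{\Psi(q)}\ge\mathbb E\Psi(q')-(1+\eta)Ay/2,\qquad\text{and}\qquad\mathbb E\,q'f\ge(1-\eta-1/A)y.$$
*In particular, $\log\mathbb Ee^{Aqf}\ge(1-3\eta-2/A)Ay/2$.*

*Proof.* We use the gamma representation of the DP (Ferguson, 1973). If $G$ is a gamma process with shape measure $AP$, then $q=G/G(\Xi)$ is independent of $G(\Xi)$, which has mean $A$. For bounded $g$ with $\sup g<1$,
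$$\mathbb Ee^{Gg}=\exp\{-AP\log(1-g)\}.\tag{14}$$
Also, the power series of the logarithm gives
$$-\log(1-x)-x\le(1+\eta)x^2/2\qquad(|x|\le\eta).\tag{15}$$

Jensen's inequality, conditionally on $q$, gives $\mathbb Ee^{Aqf}\le\mathbb Ee^{Gf}$. Now (14) and (15) prove (a).

For (b), let $G'=(1+f)G$, whose normalization is $q'$. Comparing Laplace functionals through (14) shows that the law of $G'$ has density
$$\exp\Big\{G\Big(\frac f{1+f}\Big)-AP\log(1+f)\Big\}$$
with respect to that of $G$. Its relative entropy is $AP[f-\log(1+f)]$, which is at most $(1+\eta)Ay/2$ by (15). Changing measure and applying Jensen's inequality gives the first claim.

For the second, note that $q'f=qf+\mathrm{Var}_q(f)/(1+qf)$. Since $\mathbb E\,qf=0$ and $\mathbb E(qf)^2=y/(A+1)$,
$$\mathbb E\,q'f\ge\frac{Ay}{(A+1)(1+\eta)}\ge(1-\eta-1/A)y.\qquad∎$$

**Lemma 10.** *Let $f:\Xi\to[0,K]$ have mean $m$ and standard deviation $\sigma$ under $p_s^\star$, and suppose $d_f(p_\ell^\star,p_s^\star)\le\rho_\ell$ for all $\ell$. Let $\nu=c_0H+\sum_{\ell,j}c_\ell\delta_{\xi_{\ell j}}$ be a probability measure with deterministic nonnegative weights. For $x>0$, put $c_*=\max_{\ell\ge1}c_\ell$ and*
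$$z_\nu=\sum_\ell N_\ell c_\ell\rho_\ell+\Big(2x\sum_\ell N_\ell c_\ell^2\Big)^{1/2},\qquad\Gamma_\nu=xc_*+\sum_\ell N_\ell c_\ell\rho_\ell^2+c_0.$$
*With probability at least $1-4e^{-x}$,*
$$|\nu f-m|\le\sigma z_\nu+3K\Gamma_\nu,\qquad\big|\sqrt{\mathrm{Var}_\nu(f)}-\sigma\big|\le6K\sqrt{\Gamma_\nu}.$$

*Proof.* Put $g=f-m$. Let $\pi_\ell$ be the density of the law of $f$ in group $\ell$, with respect to a common dominating measure. Then $\|\sqrt{\pi_\ell}-\sqrt{\pi_s}\|_2\le\rho_\ell/2$, and
$$\pi_\ell-\pi_s=2\sqrt{\pi_s}\,(\sqrt{\pi_\ell}-\sqrt{\pi_s})+(\sqrt{\pi_\ell}-\sqrt{\pi_s})^2.$$
The Cauchy–Schwarz and triangle inequalities give, respectively,
$$|p_\ell^\star g|\le\sigma\rho_\ell+K\rho_\ell^2/4,\qquad\sqrt{p_\ell^\star(g^2)}\le\sigma+K\rho_\ell/2.$$
It follows that
$$|\mathbb E\,\nu g|\le\sigma\sum_\ell N_\ell c_\ell\rho_\ell+K\Gamma_\nu,\qquad\sqrt{\mathrm{Var}(\nu g)}\le\sigma\Big(\sum_\ell N_\ell c_\ell^2\Big)^{1/2}+\frac K2\sqrt{c_*\Gamma_\nu}.$$
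By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with probability at least $1-2e^{-x}$,
$$|\nu g-\mathbb E\,\nu g|\le\sqrt{2x\,\mathrm{Var}(\nu g)}+Kc_*x/3.$$
These bounds prove the first inequality.

Apply that inequality also to $g^2$. This is a function of $f$, so it obeys the same heterogeneity bounds. It takes values in $[0,K^2]$, has mean $\sigma^2$, and has standard deviation at most $K\sigma$. Using $z_\nu\le2\sqrt{\Gamma_\nu}$ and $(\nu g)^2\le K|\nu g|$, we obtain
$$|\mathrm{Var}_\nu(f)-\sigma^2|\le4K\sigma\sqrt{\Gamma_\nu}+6K^2\Gamma_\nu.$$
The left side is at least $y\max\{\sigma,y\}$, where $y=|\sqrt{\mathrm{Var}_\nu(f)}-\sigma|$. Either $y\le3K\sqrt{\Gamma_\nu}$, or division by $\max\{\sigma,y\}$ gives $y\le6K\sqrt{\Gamma_\nu}$. ∎

**Lemma 11.** *The Hellinger affinity of $\mathsf B_\chi$ and $\mathsf B_{\chi'}$ is $\cos((\chi'-\chi)/2)$, and their scaled Hellinger distance is at most $|\chi'-\chi|$. If $0\le\chi\le\chi'\le\pi/2$, then under $\mathsf B_\chi$ the variable $\log(d\mathsf B_\chi/d\mathsf B_{\chi'})$ has mean at most $(\chi'-\chi)^2/2$ and variance at most $(\chi'-\chi)^2$. Moreover, $\cos x\ge e^{-x^2}$ on $[0,1]$.*

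*Proof.* The square roots of the two probabilities of $\mathsf B_\chi$ are $\sin(\chi/2)$ and $\cos(\chi/2)$. This gives the affinity, and the distance is $4\sin(|\chi'-\chi|/4)$.

Differentiating in $\chi'$ shows that the mean and standard deviation of the log likelihood ratio are
$$\int_\chi^{\chi'}\frac{\cos\chi-\cos x}{\sin x}\,dx\qquad\text{and}\qquad\int_\chi^{\chi'}\frac{\sin\chi}{\sin x}\,dx.$$
Since the sine is increasing on $[0,\pi/2]$, the integrands are at most $x-\chi$ and $1$, respectively. The last claim follows by integrating $\tan x\le2x$ on $[0,1]$. ∎

## References

- A. Ahmadi-Javid (2012). Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.* 155.
- N. Bariletto and N. Ho (2024). Bayesian nonparametrics meets data-driven distributionally robust optimization. *NeurIPS* 37.
- N. Bariletto, K. Nguyen and N. Ho (2024). Data-driven DRO and economic decision theory: an analytical synthesis with Bayesian nonparametric advancements. arXiv:2405.13160.
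- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan (2010). A theory of learning from different domains. *Machine Learning* 79.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press.
- F. Camerlenghi, A. Lijoi, P. Orbanz and I. Prünster (2019). Distribution theory for hierarchical processes. *Ann. Statist.* 47.
- A. Chakraborty and S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- W. C. Cheung and L. Lyu (2024). Online bandits with (biased) offline data: adaptive learning under distribution mismatch. arXiv:2405.02594.
- T. Denti and L. Pomatto (2026). Smooth ambiguity, probabilistic sophistication, and the bootstrap. arXiv:2612.40102.
- D. L. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- J. Duchi and H. Namkoong (2019). Variance-based regularization with convex objectives. *J. Mach. Learn. Res.* 20.
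- S. Feng (2022). Hierarchical Dirichlet process and relative entropy. arXiv:2210.13142.
- T. S. Ferguson (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.
- V. Gupta and N. Kallus (2022). Data pooling in stochastic optimization. *Management Science* 68.
- S. Hanneke and S. Kpotufe (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.
- J. G. Ibrahim and M.-H. Chen (2000). Power prior distributions for regression models. *Statist. Sci.* 15.
- P. Klibanoff, M. Marinacci and S. Mukerji (2005). A smooth model of decision making under ambiguity. *Econometrica* 73.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT.*
- X. Meng and Y. Li (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.
- P. Perrault, D. Belomestny, P. Ménard, É. Moulines, A. Naumov, D. Tiapkin and M. Valko (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.
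- Y. W. Teh, M. I. Jordan, M. J. Beal and D. M. Blei (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* 101.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
- L. Yang, V. Y. F. Tan and W. C. Cheung (2025). Best arm identification with possibly biased offline data. arXiv:2505.23165.
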